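# Resource-Competitive Distributed Dictionaries against Late Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Augustine, Cruciani and Gillani maintain a searchable data structure in a peer-to-peer network with work proportional to the recent churn, against an adversary that fixes the churn in advance. We ask how much stronger the adversary can be. A protocol with this work bound must fall silent when the churn stops, so an observer has time to learn its entire topology. We show that the answer depends on whether the observer can also read memory.

We consider a synchronous network of stable size $n$, a power of two, with two communication steps per round and detectable departures. Replacements and queries both count as events. We construct a dictionary that withstands $O(n/\log^{10}n)$ events per round from a computationally unbounded adaptive adversary that sees who talks to whom with a delay of two rounds. With high probability, for polynomially many rounds, it answers queries in $O(\log^3 n)$ rounds, uses $\mathrm{polylog}(n)$ messages per event, and is silent $O(\log^3 n)$ rounds after the last event.

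If the adversary also reads memory with any finite delay $b$, and addresses can be learned only by receiving them, such a guarantee is impossible even at a polylogarithmic event rate. At rate $\Theta(n/\log^{10}n)$ and for $\log^{10}n\le b\le n$, the necessary and sufficient idle traffic is $n/b$ messages per round, up to polylogarithmic factors.

## 1 Introduction

The nodes of a peer-to-peer (P2P) network join and leave all the time. A data structure stored in the network must be repaired as this *churn* occurs, and one would like the repair to cost little when little has changed.

Augustine, Cruciani and Gillani [1] formalize this goal as *dynamic resource competitiveness*: the work in any interval may exceed the churn in and shortly before it by at most a polylogarithmic factor. They give a skip list with this property. Their adversary is *oblivious*, meaning that it never observes the network.

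Other overlays withstand adversaries that observe the network with a delay [3, 10, 11]. They do so by rebuilding themselves continually, so that what the adversary has seen is out of date. Resource competitiveness forbids this defense. After a quiet period, an observer knows every current edge and can remove all neighbors of a node, or a whole committee, in one round.

We show that a resource-competitive dictionary can nevertheless survive such an observer. Each node keeps a few addresses that it has never used and that cannot be inferred from the traffic. We also show that secrets are indispensable, and we determine how much idle work is needed when they leak after a delay.

### 1.1 Model: Dynamic Networks with Adaptive Churn

We follow the model of [1], with a stronger adversary. In round $t$ the network consists of a set $V_t$ of $n=2^d$ nodes, and $n$ is known. Each node has an $O(\log n)$-bit ID, which is its address and is never reused. It also has an $O(\log n)$-bit key chosen by the adversary. We keep keys and IDs apart, since otherwise a query could simply be sent to the key.

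The nodes initially form a path, and there is a *bootstrap phase* without churn. Each later round $t=1,2,\dots$ begins with a *move* of the adversary. It removes some nodes and adds equally many. Each newcomer is attached to a distinct surviving node, its *contact*, and the two learn each other's IDs. The adversary also issues queries, at most one per node. An *event* is one replacement or one query. The adversary has *rate* $C$ if each move has at most $C$ events.

Two communication steps follow the move. In each, a node may send messages to IDs that it knows. (Rounds in Spartan [3], on which [1] is built, also have two steps, but the second is limited to replies.) Messages to departed nodes are lost. Two nodes can form an edge by a handshake, and an endpoint notices when the other leaves.

As in [11], an adversary is **$(a,b)$-late** if its move in round $t$ may depend on

- the *traffic* up to round $t-a$, that is, the edges and the sender, receiver and length of every message; and
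- *everything* up to round $t-b$, including memory, message contents and coins.

Its computational power is unlimited. An oblivious adversary is $(\infty,\infty)$-late.

### 1.2 Problem Statement

A query issued in round $t$ asks whether some node has key $x$. If the querying node stays until round $t+Q$, it must have an answer by then. The answer must be yes if a node with key $x$ is present throughout $[t,t+Q]$. It must be no if no such node is present at any time in that interval. We call $Q$ the *query time*.

Let $W(s,t)$ and $E(s,t)$ be the numbers of messages and events in rounds $s,\dots,t$. Forming an edge takes messages, so $W$ accounts for edges too.

**Definition 1.** An execution is *$(\alpha,\beta,\rho)$-competitive* if, for all $1\le s\le t$,
$$W(s,t)\le \beta\,E(s-\alpha,t)+\rho\,(t-s+1).$$
We call $\rho$ the *idle rate*.

With $\rho=0$ and no queries, this is the $(\alpha,\beta)$-dynamic resource competitiveness of [1].

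### 1.3 Our Contributions

#### 1.3.1 Main Results

**Theorem 2 (Main Theorem).** Fix a constant $c$, let $n$ be a sufficiently large power of two, and let $b=\infty$ or $\log^{10}n\le b\le n$. There is a protocol with an $O(\log^2 n)$-round bootstrap phase such that, against every $(2,b)$-late adversary of rate $O(n/\log^{10}n)$, the following hold for $n^c$ rounds with probability at least $1-n^{-c}$.

1. Every query is answered correctly, with $Q=O(\log^3 n)$.
2. Every node sends and receives $\mathrm{polylog}(n)$ messages of $\mathrm{polylog}(n)$ bits per round.
3. The execution is $(O(\log^3 n),\mathrm{polylog}(n),\rho)$-competitive, where $\rho=0$ if $b=\infty$, and $\rho=(n/b)\,\mathrm{polylog}(n)$ otherwise.

The protocol uses no cryptography and no shared randomness.

For the lower bound we assume that IDs are *atomic*: a node learns an ID only through an attachment or by receiving it, and a message carries at most $\mu\ge1$ IDs, including the sender's. Our protocol obeys this restriction with $\mu=\mathrm{polylog}(n)$.

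**Theorem 3.** Let $b\ge1$ be finite and put $\vartheta=\lceil n/C\rceil+\alpha$. Suppose that IDs are atomic and
$$\rho\le \frac{n}{40\mu b},\qquad 40\Big(1+\mu\beta+\frac{\mu\rho\vartheta}{n}\Big)\le C\le \frac n3 .$$
For every protocol there is a $(b,b)$-late adversary of rate $C$ such that, with probability at least $2/5$, the execution is not $(\alpha,\beta,\rho)$-competitive or a query is not answered correctly. This holds for any query time, bootstrap phase and amount of memory.

Suppose that $\alpha,\beta,\mu$ are polylogarithmic. With $\rho=0$, Theorem 3 defeats every protocol at a polylogarithmic rate, however large $b$ is. For $2\sqrt n\le C\le n/3$ and large $n$, its first condition implies its second, so $\rho>n/(40\mu b)$ is necessary. Thus the idle rate in Theorem 2 is optimal up to polylogarithmic factors.

To our knowledge, Theorem 2 gives the first dynamically resource-competitive dictionary against heavy adaptive churn. It loses logarithmic factors against the oblivious result of [1], which has rate $O(n/\log n)$ and $Q,\alpha=O(\log n)$.

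#### 1.3.2 High-level Overview and Technical Contributions

**Secret addresses.** Every node holds a *wallet* of unused random addresses. These are produced by a mixing process on a hypercube, whose traffic does not depend on the addresses being mixed. Each event advances the process at a few random places. Addresses go stale only through churn, so churn pays for renewing them.

**Agents.** A node that notices an event uses its wallet to start an *agent*, a process that moves to a new secret committee in every round. The adversary cannot destroy an agent. Agents cost messages while they exist, so they must terminate quickly.

**Gathering.** Agents started in different places must find one another, and the adversary can destroy any fixed meeting place. We let them climb a binary tree from random leaves, and every blocked climb starts further climbs. The departures that block climbs pay for the extra work, and they can delay a meeting for only $O(\log n)$ stages.

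**Repair and search.** The gathered agents act as a reliable parallel computer. They maintain a deterministic trie, because an adaptive adversary could bias the random heights of a skip list. After any set of deletions, the trie can be repaired from what the surviving neighbors know.

## 2 Solution Architecture

Until Section 2.5 we take $b=\infty$. Recall that $d=\log_2 n$ and $C=O(n/d^{10})$. The *element* of a node is its key followed by its ID, a string of fixed length $w=O(d)$. We use parameters
$$K=\Theta(d),\qquad q=\Theta(d^2)\ \text{(even)},\qquad r=\Theta(d^5),$$
with large constants chosen in this order. Time is divided into *cycles* of $\Lambda=\Theta(d^2)$ rounds. Cycle $j$ starts in round $t_j$, and $V_{t_0}$ denotes the initial node set. Put $\Delta=(d+w+4)\Lambda$ and $\alpha=\Delta+2\Lambda$. We maintain two visible networks.

**The seats.** A *seat* is a string in $\{0,1\}^d$, also read as a number. Two seats are adjacent if they differ in one bit or are consecutive modulo $n$. During cycle $j$, a bijection $H_j$ gives each seat a *host* in $V_{t_{j-1}}$, and hosts of adjacent seats are neighbors. A seat is *vacant* if its host has left.

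We obtain $H_{j+1}$ by giving the $k$-th smallest seat that is vacant in round $t_j$ to the $k$-th smallest ID in $V_{t_j}\setminus V_{t_{j-1}}$. These two sets have equal size. The seating is thus a function of the adversary's moves, and a host keeps its seat until it leaves.

**The trie.** For a set $S$ of elements, let $m_S(p)$ be its least element with prefix $p$, or $\bot$ if there is none. For each $p$ such that both values exist, the graph $T(S)$ has the edge $\{m_S(p0),m_S(p1)\}$, labeled $p$. Its degree is at most $w$. During cycle $j$ the nodes of a set $S_j$ of elements form $T(S_j)$. An *anchor edge* joins $\min S_j$ to the host of seat $0$. Initially $S_1$ contains all elements.

Our invariant is that at the start of a cycle every present node knows its seat, if it has one, its neighbors in both networks, and which of them have left.

Each event creates an agent, called a *job*, in the round of the event. The job of a replacement is created by the newcomer and inserts its element. The job of a query is created by the querying node and answers the query. In its first round a newcomer acts through its contact. Every job also carries $r$ random *ticks*, which are instructions for the mixing process of Section 2.4. Each tick names a seat.

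> **Algorithm 1: cycle $j$.**
>
> **Phase 1 (Snapshot).** In round $t_j$, a node creates an agent, called its *report*, if it has no seat, if one of its neighbors has left, or if it was *called* in cycle $j-1$. The report lists the node's element, seat and neighbors, and marks the neighbors that have left.
>
> **Phase 2 (Gathering).** The *sources*, namely the reports and the unfinished jobs created up to round $t_j$, link up.
>
> **Phase 3 (Repair and search).** They compute the changes to both networks, advance the jobs, and choose the nodes to call.
>
> **Phase 4 (Update).** In the next-to-last round they deliver the results. In the last round, nodes change their edges and execute ticks. An unanswered handshake counts as a departure. All agents except unfinished jobs then terminate.

Below, "w.h.p." means with probability at least $1-n^{-c'}$, where $c'$ can be made as large as desired through the constants in $K$ and $q$. A *failure* is a violation of a statement claimed w.h.p. We stop the execution at the first failure, so each lemma may assume that none has occurred earlier.

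### 2.1 Tokens and Agents

A *token* consists of a seat $z$, its *label*, and an address. The address is either $\bot$ or the ID of a current or former host of $z$. All tokens have the same length. A *wallet* is a list of $K$ tokens. Each node and each agent has a wallet, and each host also has a *stock* of tokens.

The protocol inspects a token only when it *opens* its wallet, which happens at most once. In the first step of a round, the holder sends a request to the $K$ addresses. The request names as recipients these addresses and, if the holder is a node, that node and its newcomer. In the second step, each present addressee removes 16 tokens from its stock, once per opened token, and sends them to all recipients.

If at least $K/2$ requests are answered, the recipients assemble eight disjoint new wallets by a fixed rule. Each takes at most two tokens from any reply. Eight suffice for a node, its newcomer and all agents that they create in one round. Unneeded wallets are discarded.

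A token opened in round $t$ is *good* if its address lies in $V_t\cap V_{t+1}$. The address is then the host of the label.

The contents of unopened tokens, and the coins used to make tokens, are *sealed*. Let $\mathcal H_t$ consist of the adversary's coins, its moves up to round $t+1$, and all unsealed data up to round $t-1$. It determines which wallets are opened in round $t$. Section 2.4 establishes two properties.

- **(P1)** Given $\mathcal H_t$, the labels opened in round $t$ are independent and uniform.
- **(P2)** W.h.p., every opened wallet has at least $9K/10$ good tokens, and no stock runs out.

**Lemma 4.** While (P2) holds, agents are never destroyed. In one round an agent can send messages to the agents *linked* to it, link two of them, spawn one linked agent, and *visit* nodes whose IDs it knows. A visited node that is present replies within the round and can link its visitors of that round.

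*Proof.* The state of an agent $A$ is held by every present member of a list $\Gamma_A$, its *committee*. The state includes a wallet and the committees of the linked agents. In every round the members open the wallet, whose addresses form the next committee $\Gamma'_A$. Duplicate messages are ignored.

In the first step, the members send $\Gamma'_A$ and the messages of $A$ to the linked committees and the visited nodes. In the second step, they send the state and everything they have received to $\Gamma'_A$, and visited nodes reply to $\Gamma'_A$. Anyone who heard from both $A$ and $B$ in the first step can link them in the second, by sending $\Gamma'_A$ to $\Gamma'_B$ and vice versa. A new agent starts on the addresses just opened by its creator, with one of the new wallets.

There is no churn within a round, so all present members of $\Gamma'_A$ receive the same data. Agents are deterministic, so these members agree on the new state. By (P2), some member is still present in the next round. ∎

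### 2.2 Gathering

Consider the complete binary tree whose *vertices* are the strings of length at most $d$. Vertex $p$ is hosted by the host of seat $p0^{d-|p|}$. That node knows the host of the parent of $p$, since the two seats are equal or adjacent.

The agents that take part are called *seeds*. Initially they are the sources, and no vertex has an *owner*. We run $4d+2$ stages of $O(d)$ rounds each.

> **Algorithm 2: one stage.**
>
> 1. Each seed *samples* the $K$ tokens that it opens in the first round of the stage. In the next round it visits the leaves named by their labels, at the given addresses. Exactly the good tokens get a reply.
> 2. Suppose that a vertex $u$ with a present host is visited. If $u$ has no owner, the host chooses one visitor as its owner, and that visitor goes on to the parent of $u$. All other visitors are linked to the owner and end this climb.
> 3. If $u$ is the root, or its new owner gets no reply from the parent's host, then $u$ becomes a *top*. At the end of the stage its owner spawns one new seed, *the seed of $u$*.
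>
> Owners contact the hosts of their vertices in every round, so that they can be linked to later visitors.

At the end of a stage, every owned vertex is a top or has an owned parent whose owner is equal or linked to its own. For an owned leaf $z$, let $\mathrm{top}(z)$ be the lowest top on its path to the root.

**Lemma 5.** Suppose that (P1) and (P2) hold and that there are at most $n/128$ seeds. Then w.h.p. the links form a connected graph of diameter $O(d^2)$ on the seeds.

*Proof.* Every seed is within $4d+2$ links of a source, so it suffices to connect two sources $A$ and $B$. Put $X_0(A)=\{A\}$. Obtain $X_k(A)$ from $X_{k-1}(A)$ by adding the seed of $\mathrm{top}(z)$ for every good label $z$ sampled by $X_{k-1}(A)$ in stage $k$. Every member of $X_k(A)$ is within $k(d+2)$ links of $A$.

Say that $A$ *doubles* in stage $k$ if $|X_k(A)|\ge 2|X_{k-1}(A)|$. Each source doubles at most $d$ times. Hence there are consecutive stages $k,k+1$ in which neither $A$ nor $B$ doubles. We treat each fixed $A,B,k$ and take a union bound.

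By symmetry, assume $m:=|X_{k-1}(B)|\ge|X_{k-1}(A)|$. Choose a power of two $L$ with $64m\le L<128m$, and consider the tree level with $L$ vertices.

*In stage $k$, $B$ reaches most of this level.* The set $X_{k-1}(B)$ samples $mK$ labels, and $mK/L\ge K/128$. By (P1) and a Chernoff bound, w.h.p. every vertex of the level has at least $mK/(2L)$ of them in its subtree. At most $mK/10$ labels are not good, so at most $L/5$ subtrees lack a good label.

Since $B$ does not double, fewer than $2m\le L/32$ vertices of the level lie strictly above the top of one of these good labels. Every remaining vertex lies on the path from some good label to its top. We obtain a set $G$ of at least $3L/4$ vertices whose owners are within $O(d^2)$ links of $B$. It is determined by the end of stage $k$.

*In stage $k+1$, $A$ reaches $G$.* Let $m'=|X_k(A)|<2m$. Fix a set $G'$ of fewer than $2m'\le L/16$ vertices of the level. Each of the $m'K$ labels sampled by $X_k(A)$ lies in the subtree of a vertex of $G\setminus G'$ with probability more than $2/3$. By Hoeffding's inequality, at least half of them do, except with probability $\exp(-m'K/18)$. There are at most $n^{2m'}$ sets $G'$, so w.h.p. this holds for all of them.

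Now let $G'$ be the set of vertices of the level that lie strictly above the top of a good label in this sample. Since $A$ does not double, $|G'|<2m'$. At most a tenth of the labels are not good, so some good label $z$ lies in the subtree of some $u\in G\setminus G'$. Then $u$ is on the path from $z$ to $\mathrm{top}(z)$, and its owner is within $O(d^2)$ links of both $A$ and $B$. ∎

Agents have unique names. A source is named by its creator, round and purpose, and any other seed by its top. The seeds flood the least name to build a spanning tree in $O(d^2)$ rounds. Pointer doubling along an Euler tour numbers the tour's positions and links those whose distance is a power of two.

These links support prefix computations in $O(d)$ rounds and Batcher's odd-even mergesort [4] in $O(d^2)$ rounds, with $\mathrm{polylog}(n)$ records per position. Phase 3 consists of a constant number of such operations. They let the agents group records by seat, prefix or recipient, take minima within groups, return values to all who asked, and remove duplicate orders. This fixes $\Lambda$.

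### 2.3 Repair and Search

**Seats.** Every maximal run of consecutive vacant seats is flanked by reporting hosts, and every node without a seat reports. Sorting and prefix sums therefore give the new host of each vacant seat.

Call a seat *tracked* in cycle $j$ if it is vacant in round $t_j$ or its host reports. The agents know $H_{j+1}$ on every tracked seat and on all adjacent seats. Indeed, an adjacent seat is vacant, or its host is listed in the report, or its host has lost a neighbor and reports. So the agents can tell all affected hosts their new neighbors. Moreover, if they call $H_{j+1}(y)$, then $y$ is tracked in cycle $j+1$, whether or not that node leaves.

Number a job's cycles $0,1,\dots$, starting with the first in which it is a source. In cycle 0 it calls the address of a good token that it sampled. It then advances one hypercube edge per cycle toward each of its targets, which are seat $0$ and the seats of its ticks, and waits at any target already reached. All targets are tracked in its cycle $d+1$. Its ticks are *scheduled* for the last round of that cycle. From then on it keeps seat $0$ tracked.

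**Trie.** Fix cycle $j$ and write $S=S_j$. Let $S'$ be the set of elements of $S$ present in round $t_j$, and call the others *departed*. Let $R\subseteq S'$ contain those that report. Let $R^+\subseteq S'$ consist of $R$ and the present elements listed in a report as trie or anchor neighbors. The agents can evaluate $m_{R^+}$.

**Lemma 6.** For every string $p$:

(a) If $m_S(p)$ is $\bot$, departed, or in $R^+$, then $m_{S'}(p)=m_{R^+}(p)$.

(b) If $|p|<w$ and $m_S(p)$ is $\bot$, departed, or in $R$, then (a) applies to $p0$ and $p1$.

(c) If $m_{R^+}(p0)$ and $m_{R^+}(p1)$ both lie in $R$, they form an edge of $T(S')$. Every edge of $T(S')$ that is not in $T(S)$ arises in this way.

*Proof.* We use the following fact.

$(*)$ If $e\in S$ has prefix $p$ and $e\ne m_S(p)$, then $e$ has a smaller neighbor with prefix $p$.

To see this, let $u$ be the longest prefix of $e$ with $m_S(u)<e$. Then $u$ extends $p$, we have $e=m_S(u1)$, and $m_S(u0)$ is the required neighbor.

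(a) Only the case where $m_S(p)$ is departed and $e=m_{S'}(p)$ exists needs proof. The neighbor of $e$ given by $(*)$ is departed, so $e\in R$.

(b) Each of $m_S(p0)$ and $m_S(p1)$ is $\bot$, or $m_S(p)$, or a neighbor of $m_S(p)$. A present neighbor of a departed or reporting element lies in $R^+$.

(c) We first show that if $e=m_{R^+}(u)$ lies in $R$, then $e=m_{S'}(u)$. Otherwise, by (a), $m_S(u)$ is present and smaller than $e$. Iterating $(*)$ gives a decreasing path from $e$ to $m_S(u)$ within prefix $u$. The first present element after $e$ on this path is adjacent to $e$ or to a departed element. It therefore lies in $R^+$, contradicting the minimality of $e$. Taking $u=p0$ and $u=p1$ proves the first claim.

Now suppose that the edge of $T(S')$ labeled $p$ is new. Then the old edge labeled $p$ has a departed endpoint. An endpoint that changed lies in $R$, by the proof of (a). An endpoint that did not change has lost a neighbor, so it too lies in $R$. Since $R\subseteq R^+\subseteq S'$, the endpoints are $m_{R^+}(p0)$ and $m_{R^+}(p1)$. ∎

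Part (c) handles all deletions. It remains to search and insert.

**Lemma 7.** Until the first failure, the invariant holds and every query is answered correctly with $Q=\Delta$.

*Proof.* Let $x$ be a job's string, either an element or a queried key. Say that the job has *depth* $k$ in a cycle if seat $0$ is tracked and $m_S(p)$ is $\bot$, departed, or in $R$ for every prefix $p$ of $x$ with $|p|<k$. It has depth 0 in its cycle $d+1$.

When seat $0$ is tracked, the anchor edge ensures that Lemma 6(a) applies to the empty string. So at depth $k$, by Lemma 6(b), the agents know $m_{S'}$ on all prefixes of $x$ of length at most $k$, and on their siblings.

Let $X$ be the set of elements whose insertion jobs are in their cycle $d+1+w$, and put $S_{j+1}=S'\cup X$. The agents know $X$, so they know $m_{S_{j+1}}$ wherever they know $m_{S'}$. For a job of depth $k$, they call $m_{S_{j+1}}(p)$ for every prefix $p$ of $x$ with $|p|\le k$. The job then has depth $k+1$ in the next cycle, whichever nodes leave.

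In particular, the jobs of $X$ have depth $w$. The graphs $T(S')$ and $T(S_{j+1})$ differ only in edges labeled by prefixes of elements of $X$, so the agents know all differences. They reset the anchor edge if seat $0$ is tracked. If it is not tracked, neither endpoint has left and $X$ is empty, so the anchor edge stays correct. This maintains the invariant.

A query is answered in its cycle $d+2+w$, with yes exactly when $m_{S'}(x)\ne\bot$. This is within $\Delta$ rounds. Every element of $S'$ is present at that cycle's snapshot. Conversely, a node present throughout the query's interval is initial or has a job that started no later than the query's. Its element was therefore inserted in an earlier cycle and lies in $S'$. ∎

**Lemma 8.** Until the first failure, the number of agents in round $t$ and the number of wallets opened in round $t$ are $O(r\,E(t-\alpha,t))=O(n/d^2)$. At most $n$ ticks are scheduled per cycle.

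*Proof.* Put $E=E(t-\alpha,t)=O(n/d^7)$. At most $E$ jobs have been active so far in this cycle or the previous one. Each calls at most $r+w+2$ nodes per cycle. At most $E$ nodes have no seat.

A departed node in either network left during the last $2\Lambda$ rounds or was inserted by a job of the previous cycle. It has $O(d)$ neighbors. So there are $O(rE)$ reports.

Every top other than the root is a child of a vertex on a vacant seat. A seat hosts at most $d+1$ vertices, and at most $E$ seats are vacant. There are no tops without sources, so there are $O(dE)$ tops.

A node opens its wallet only when it creates an agent or executes a tick. Finally, at most $r\Lambda C=O(n/d^3)$ ticks are scheduled per cycle. ∎

### 2.4 Token Supply

For a seat $y$, let $y^{(i)}$ be $y$ with bit $i$ flipped. Let $Z_i(y)$ be the set of seats that agree with $y$ in bits $i+1,\dots,d$. It is the disjoint union of $Z_{i-1}(y)$ and $Z_{i-1}(y^{(i)})$.

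A *level-$i$ packet* of $y$ is a list of $M_i=(2d-i)d^9$ tokens with labels in $Z_i(y)$. The host of $y$ makes level-0 packets on demand, from copies of $y$ and its own ID. For $1\le i<d$ it keeps a queue of at most $q$ level-$i$ packets. Its stock is one level-$d$ packet.

A *blank* packet has independent uniform labels in $Z_i(y)$ and addresses $\bot$. At the end of the round before it takes over a seat, a new host fills its queues and stock with blank packets.

A tick is a pair $(y,i)$, drawn by the node that creates the job. The seat $y$ is uniform. Independently, $i\in\{1,\dots,d\}$ has probability proportional to $2d-i$.

> **Algorithm 3: tick $(y,i)$, executed by the host of $y$ if it is present.**
>
> 1. Take one level-$(i-1)$ packet from $y$ and one from $y^{(i)}$, oldest first. If $y^{(i)}$ is vacant, use a blank packet for it.
> 2. *Mix* them: $2M_i$ times, choose one of the two by a fair coin and output its next unused token. Split the output into two level-$i$ packets and discard the inputs.
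> 3. If $i<d$, append both packets to the level-$i$ queue and keep only the newest $q$. If $i=d$, replace the stock by one of them.
> 4. Open the host's wallet to obtain a new one, unless this is already being done in this round.

Step 3 takes effect at the end of the round.

A mix exhausts an input only if one side comes up more than $M_i+d^9$ times. By Hoeffding's inequality this has probability at most $2\exp(-d^8/2)$. We analyze an idealized mix that instead draws further tokens with fresh uniform labels, and with addresses from the input's table, defined below. Over polynomially many mixes, the real and idealized executions agree w.h.p.

**Bootstrap.** Pointer doubling on the initial path numbers the nodes and builds the seat network, and sorting builds the trie. Then, for $i=1,\dots,d$ in turn, each seat performs $(d-i+1)q/2$ mixes at level $i$ without truncating its queue. This leaves exactly $q$ packets in every queue. Each node takes a wallet from its own stock. All this takes $O(d^2)$ rounds.

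**Tables.** Each packet has a *table* $\varphi$ such that all its tokens have the form $(z,\varphi(z))$. This is clear for level-0 and blank packets. The table of a mixed packet is the union of the tables of its inputs. Tables do not depend on sealed data.

**Lemma 9 (Secrecy).** Property (P1) holds in the idealized execution.

*Proof.* We maintain the following claim. Given the adversary's coins and all unsealed data so far, the labels of the tokens stored in packets and wallets are independent, and each is uniform on its set $Z_i(y)$. Copies of one wallet at several nodes count once.

The unsealed data determine which tokens are moved, discarded, mixed or opened. Moving, discarding and creating tokens preserve the claim. Opening reveals some tokens and removes them, which does not affect the others. In a mix, each output label comes from a fair choice between the two halves of $Z_i(y)$ and an unused uniform label from that half. The outputs are thus independent and uniform, and the inputs are removed.

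The traffic is a function of unsealed data. So the moves up to round $t+1$ are functions of the adversary's coins and the unsealed data up to round $t-1$. Wallet tokens have level $d$, and $Z_d(y)=\{0,1\}^d$. ∎

List the ticks in the order in which their jobs are created, with a fixed rule for ties. They form an i.i.d. sequence, and each cycle schedules a contiguous block of it. Put $N=4qdn$. The next lemma is proved in Appendix A.

**Lemma 10.** W.h.p.:

(a) Any $N$ consecutive ticks contain every pair $(y,i)$ at least $q$ times.

(b) Any $n$ consecutive ticks name every seat at most $q/8$ times.

(c) In every block of consecutive ticks, for all $y$ and $1\le i<d$,
$$\#(y,i+1)+\#(y^{(i+1)},i+1)-2\,\#(y,i)\le q/2 .$$

No queue is ever short of packets. To see this, consider the ticks from the last time the queue was full through the current cycle. Its host was present throughout, so all its deposits were made, and nothing was truncated. By (c), withdrawals exceed deposits by at most $q/2$. By (b), the deposits of the current cycle, which come after the withdrawals, number at most $q/4$.

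Let $\tau(t)$ be the number of ticks scheduled up to round $t$. Call a round $s\le t$ *recent at $t$* if $\tau(t)-\tau(s)\le 2dN$. Let $F_t$ be the set of seats that are vacant in a round recent at $t$ or in round $t+1$. It is a function of the moves up to round $t+1$, and hence of $\mathcal H_t$. Put $\varepsilon=1/100$ and
$$\pi(z,y)=\{\,y_1\cdots y_i\,z_{i+1}\cdots z_d : 0\le i\le d\,\}.$$

**Lemma 11 (Freshness).** Until the first failure:

(a) The rounds recent at $t$ contain $O(n/d)$ events, and $|F_t|\le\varepsilon^2n/(d+1)$.

(b) A packet or wallet made in round $s$ and still stored at the start of round $t$ satisfies $\tau(t)-\tau(s)\le 2N$.

(c) The stock of $y$ in round $t$, and all packets it descends from, were made in rounds recent at $t$. If $\pi(z,y)\cap F_t=\emptyset$, its table maps $z$ to the current host of $z$.

*Proof.* (a) Let $s$ be the earliest recent round. Each event in $(s,t-\Delta]$ has its $r$ ticks scheduled in $(s,t]$. Hence
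$$E(s-2\Lambda,t+1)\le 2dN/r+O(\Delta C)=8qd^2n/r+O(n/d^7).$$
This is at most $\varepsilon^2n/(d+1)$ when the constant in $r$ is large. Each seat of $F_t$ accounts for a distinct departure in this interval.

(b) By Lemma 10(a), $N$ ticks displace every packet and renew the wallet of every present host. A node waits at most $2\Lambda$ rounds for a seat, during which at most $2n$ ticks are scheduled. Round $t$ adds at most $n$ more, and $N+3n\le 2N$. An agent keeps a wallet for only one round.

(c) The first claim follows by applying (b) at each of the $d$ levels. For the second, trace the table entry for $z$ back through the mixes. At level $i$ it belongs to a packet of seat $y_1\cdots y_iz_{i+1}\cdots z_d$. A blank packet for a seat is made only in a round in which that seat is vacant, so the trace meets none. It ends at a level-0 packet made by the host of $z$ in a recent round. Seat $z$ has not been vacant since, so its host is unchanged. ∎

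**Lemma 12.** Property (P2) holds.

*Proof.* Call a seat $y$ *poor* in round $s$ if $\pi(z,y)$ meets $F_s$ for more than $\varepsilon n$ labels $z$. For independent uniform $y$ and $z$, each of the $d+1$ seats listed in $\pi(z,y)$ is uniform. So $\pi(z,y)$ meets $F_s$ with probability at most $\varepsilon^2$, and at most $\varepsilon n$ seats are poor.

By (P1) and a Chernoff bound, w.h.p. a wallet opened in round $s$ has at most $2\varepsilon K$ poor labels. Each wallet assembled from the replies then has at most $4\varepsilon K$ tokens from the stocks of poor seats.

Let such a wallet be opened in round $t$, and condition on $\mathcal H_t$. This fixes $F_s$, $F_t$ and the seat $y$ that supplied each token. If $y$ was not poor, then with probability at least $1-2\varepsilon$ the token's label $z$ satisfies
$$\pi(z,y)\cap F_s=\emptyset\quad\text{and}\quad z\notin F_t .$$
These events are independent across the tokens. When both conditions hold, the address was the host of $z$ in round $s$, by Lemma 11(c). Round $s$ is recent at $t$ by Lemma 11(b), so this host is present through round $t+1$, and the token is good. (For an initial wallet all table entries are correct, and $z\notin F_t$ suffices.) Thus w.h.p. at most $4\varepsilon K+3\varepsilon K<K/10$ tokens are not good.

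It remains to consider stocks. Let $s$ be the round in which a stock still in use in round $t$ was made. By Lemmas 8 and 11, the number of tokens opened in $[s,t]$ is
$$O\big(Kr\alpha\,E(s-\alpha,t)\big)=O(d^8n).$$
By (P1), the labels in order of opening are i.i.d. and uniform. So w.h.p. any $d^9n$ consecutive ones contain each seat at most $2d^9$ times. A stock therefore supplies at most $32d^9\le M_d$ tokens. ∎

**Proof of the Main Theorem for $b=\infty$.** The proof of (P2) for round $t$ uses only that no failure occurred before round $t$. Lemmas 4 and 5 use (P2) only up to the current round, and Lemma 8 supplies the bound on seeds. A union bound over the polynomially many candidates for a first failure shows that none occurs in $n^c$ rounds, with probability at least $1-n^{-c}$. Item 1 is then Lemma 7.

For item 2, at most $n$ tokens are opened per round, so w.h.p. each label is opened $O(\log n)$ times per round. Each node is therefore in $O(\log n)$ committees, and each leaf has $O(\log n)$ visitors per stage. An internal vertex is visited only by the owners of its children. A seed owns $O(Kd^2)$ vertices, so it has polylogarithmically many links and tour positions. In Phase 4 a node receives $O(d)$ edge changes, one call, and at most $q/8$ ticks and $\Lambda$ answers. All states and packets have polylogarithmic size.

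For item 3, every message of round $t$ belongs to an agent, to the opening of a wallet, or to the execution of an order just delivered by an agent. Each agent and each opening accounts for $\mathrm{polylog}(n)$ messages. By Lemma 8,
$$W(t,t)\le\mathrm{polylog}(n)\,E(t-\alpha,t).$$
Summing over an interval counts each event at most $\alpha+1$ times. ∎

### 2.5 Extending our approach to adversaries that read memory

**Proof of the Main Theorem for $d^{10}\le b\le n$.** Let the host of seat $y$ issue a dummy query in every round congruent to $y$ modulo $\lfloor b/2\rfloor$. This adds $O(n/b)$ events per round. The rate remains $O(n/d^{10})$, and the work bound above becomes item 3 with $\rho=(n/b)\,\mathrm{polylog}(n)$. The adversary's knowledge was used only in Lemma 9, so it suffices to prove (P1) again.

Fix $t$ and put $u=t+1-b$. If $u$ precedes the bootstrap phase, nothing changes. Otherwise, regard all data of rounds up to $u$ as unsealed. From then on, also unseal the inputs, coins and outputs of every mix with an unsealed input. Tokens taken from an unsealed stock stay unsealed.

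Such a mix reveals only those sealed tokens that it also removes. So the induction of Lemma 9 holds for the tokens that remain sealed. The moves up to round $t+1$ are functions of the adversary's coins and the enlarged unsealed data up to round $t-1$. It remains to show that every token opened in round $t$ is still sealed.

Since $b\ge d^{10}$, there is an interval of $\lfloor b/2\rfloor$ rounds that begins more than $2\Lambda$ rounds after $\max(u,0)$ and ends by round $t-\Delta$. In it, each seat either issues a dummy query or is vacant because of a replacement after round $u$. This gives $n$ distinct events, so
$$\tau(t)-\tau(u)\ge rn>2(d+1)N .$$
By Lemma 11(b) and (c), a token opened in round $t$ descends only from packets made in rounds $s$ with $\tau(t)-\tau(s)\le2(d+1)N$. All of them were made after round $u$, so the token is sealed. ∎

## 3 Limits of Resource-Competitive Maintenance

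We now show that leaked secrets must be renewed even when nothing happens.

**Proof of Theorem 3.** Call two nodes *acquainted* if one has ever learned the other's ID. The adversary reserves a key $x$ and acts as follows.

1. In rounds $1,\dots,\lceil n/C\rceil$ it replaces all initial nodes. It then causes no event before round $\vartheta+b$.
2. It picks a uniformly random present node $v$. In round $\vartheta+b$ it replaces $C$ nodes other than $v$. These include all present nodes acquainted with $v$ at the end of round $\vartheta$, if there are at most $C$ of them. No newcomer is attached to $v$. A fair coin decides whether one of the newcomers has key $x$.
3. In the next round it issues a query for $x$ at $v$, and then stops.

The adversary is $(b,b)$-late, and enough contacts exist because $C\le n/3$.

Fix an execution up to round $\vartheta+b-1$ that obeys the work bound. The choice of $v$ is independent of it. All present nodes joined after the bootstrap phase. So at the end of round $\vartheta$, the number of acquainted pairs among them is at most
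$$n+\mu W(1,\vartheta)\le n+\mu(\beta n+\rho\vartheta)\le Cn/40 .$$
By Markov's inequality, $v$ has more than $C$ present acquaintances with probability at most $1/20$.

Rounds $\vartheta+1-\alpha,\dots,\vartheta+b-1$ contain no event. So at most $\rho b$ messages are sent in rounds $\vartheta+1,\dots,\vartheta+b-1$. Each gives a new acquaintance to at most $\mu+1\le2\mu$ nodes. Thus $v$ gains an acquaintance in these rounds with probability at most $2\mu\rho b/n\le1/20$.

If neither happens, step 2 leaves $v$ with no present acquaintance. It then never receives another message. Its answer is independent of the coin, and is correct with probability at most $1/2$. The probability that the work bound holds and the answer is correct is therefore at most $1/10+1/2=3/5$. ∎

The attack takes $\vartheta+b+Q+1$ rounds. For polynomial $\alpha$, $b$ and $Q$, it fits within a polynomial lifetime.

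## 4 Related Works

Resource-competitive algorithms are surveyed by Bender et al. [5]. The dynamic version, the query semantics and the organization of maintenance into cycles come from [1]. Expanders can be maintained under oblivious churn of $n/\mathrm{polylog}(n)$ per round by continually refreshing edges [2, 9]. Liben-Nowell, Balakrishnan and Karger [13] bound maintenance traffic from below in terms of the churn. Theorem 3 concerns the traffic needed when there is no churn.

The closest works on adaptive churn are those of Drees, Gmyr and Scheideler [10], Augustine and Sivasubramaniam [3], and Götte, Ravindran Vijayalakshmi and Scheideler [11]. The first two handle lateness $\Theta(\log\log n)$. The third introduces $(a,b)$-lateness and handles a $(2,O(\log n))$-late adversary by building a new overlay every two rounds. Its rounds have a single step, and its contacts must be two rounds old. All three tolerate more churn than we do, and all reconfigure whether or not churn occurs. Node sampling on a hypercube appears in [10], and tokens carrying random IDs in [11]. The latter paper also isolates a node by removing its acquaintances, using current knowledge of the topology. Theorem 3 adapts that attack to arbitrarily old knowledge.

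Several ingredients come from cryptography. Hiding the origin of a message by mixing is due to Chaum [7], and Rackoff and Simon [15] analyze it against an observer of all traffic. Chandran et al. [6] use hidden random edges against adaptive corruptions, for a fixed set of parties with a cryptographic setup. Changing committees at every step is the player replaceability of Algorand [8]. Our token supply produces such hidden choices without setup, for a changing set of nodes, at a pace set by the churn.

The graph $T(S)$ is a form of Morrison's PATRICIA trie [14]. Haeupler and Paramonov [12] study how an adaptive adversary biases random assignments by forcing resampling. We avoid this bias by keeping the visible structures deterministic and the labels secret until their only use.

## 5 Concluding remarks and discussion

With polylogarithmic parameters, dynamic resource competitiveness extends from oblivious adversaries to adversaries that see all traffic two rounds late. With atomic IDs, it does not extend to adversaries that eventually read memory. Against those, in the range of Theorem 2, the extra cost is $n/b$ messages per round, up to polylogarithmic factors.

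We did not recover the rate $n/\log n$ or the $O(\log n)$ query time of [1]. Our tokens must survive a wait during which only a small fraction of the nodes leave, and our searches advance one level per cycle. We leave open whether these losses are necessary, and whether the traffic delay can be reduced to one round.

## Appendix A: Useful Properties of the Tick Sequence

**Proof of Lemma 10.** Let $p_i$ be the probability that a tick equals a given pair $(y,i)$. Then $p_i\ge1/(2dn)$ and $p_i/p_{i+1}\ge1+1/(2d)$. There are polynomially many blocks and pairs, so it suffices to treat one of each.

In (a) the expected count is at least $2q$, and in (b) it is 1. Both claims follow from Chernoff bounds.

For (c), let $Y\in\{1,0,-2\}$ be the contribution of one tick, and put $\theta=1/(5d)$. Then
$$\mathbb E[e^{\theta Y}]=1+2p_{i+1}(e^\theta-1)+p_i(e^{-2\theta}-1)\le1+2\theta\big(p_{i+1}(1+\theta)-p_i(1-\theta)\big)\le1,$$
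because $(1+\theta)/(1-\theta)\le1+1/(2d)$. By independence and Markov's inequality, the sum over the block exceeds $q/2$ with probability at most $\exp(-q/(10d))$. Since $q=\Theta(d^2)$ with a large constant, this is at most $n^{-c'}$. ∎
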